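# A Short Proof of the ODE Limit for Distributed Optimization in Adaptive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Moallemi and Van Roy for their distributed policy gradient protocol. The theorem assumes a finite ergodic system, continuously differentiable policies with bounded likelihood ratios, and bounded iterates. It states that, as the step size vanishes, the interpolated parameters converge weakly along subsequences to solutions of an ordinary differential equation (ODE), and that over long horizons they spend most of their time near its limit set.

The proof rests on one observation: the gradient estimate is a linear function of a finite-dimensional vector whose conditional mean evolves linearly. A single matrix inversion then separates the drift from the noise. No stochastic approximation theorem or mixing estimate is needed, and boundedness of the iterates can be relaxed to tightness.

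## 1 Introduction

This paper is concerned with the analysis of a protocol of Moallemi and Van Roy [12], in which the components of a network tune their policies while sharing rewards by pairwise averaging. Their main result, Theorem 2 of [12], describes the small step size behavior of the protocol by an ODE. The difficulty lies in the noise. It involves the product of an eligibility vector and a reward estimate, both of which take infinitely many values, depend on the entire past, and are influenced by the parameters being tuned.

Our contribution is to reduce this difficulty to linear algebra. We prove both conclusions of the theorem using four linear equations, one martingale sum, and a compactness argument. This proof is in Section 4. So that the interpretation of the ODE is also self-contained, an appendix proves the companion result, Theorem 1 of [12]. It implies that, when the communication graph is connected and the discount factors are suitably close to one, the drift at a given parameter approximates the gradient of the average reward. The proof of the main theorem does not use the appendix.

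## 2 A General Formulation

We work in the model of [12]. There are $n$ components. At time $k$ the system has a state $w(k)\in\mathbb W$, and component $i$ applies an action $a_i(k)\in\mathbb A_i$. All these sets are finite. When the state enters $\mathbb W_i\subset\mathbb W$, component $i$ draws a new action from a policy $\pi^i_{\theta_i}$ with $\theta_i\in\mathbb R^{N_i}$. At other times it keeps its action. Write $\theta=(\theta_1,\dots,\theta_n)\in\mathbb R^N$. The pair $x(k)=(w(k),a(k))$ moves on a finite set $\mathbb X$, with transition matrix

$$
P_\theta(x,x')=P(w,a,w')\prod_{i:\,w'\in\mathbb W_i}\pi^i_{\theta_i}(a_i'\mid w')\prod_{i:\,w'\notin\mathbb W_i}\mathbf 1\{a_i'=a_i\}.
$$

**Assumption 1.** *Each matrix $P_\theta$ is irreducible and aperiodic.*

This is the form in which Section 5 of [12] uses its ergodicity assumption. Component $i$ earns a reward $r_i(x)$. Put $R(x)=(r_1(x),\dots,r_n(x))^\top$ and $r(x)=\frac1n\sum_i r_i(x)$. The objective $\lambda(\theta)$ is the stationary mean of $r$ under $P_\theta$. Parameters are adjusted by

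$$
\theta(k+1)=\theta(k)+\epsilon\chi(k), \tag{1}
$$

where the gradient estimate $\chi(k)$ is determined by the history $\mathcal F_k$ up to time $k$. Thus $\theta(k+1)$ is $\mathcal F_k$-measurable, and the law of $x(k+1)$ given $\mathcal F_k$ is $P_{\theta(k+1)}(x(k),\cdot)$.

Earlier analyses of such iterations go through general theories of stochastic approximation. The proof described in [12] combines a theorem of Kushner and Yin [10] with further analysis in a separate appendix. We have not seen that appendix, and we know of no other proof of the theorem. Tadić and Doucet [13] study the centralized algorithm of Baxter and Bartlett [2], with decreasing steps and locally Lipschitz likelihood ratios. Their route requires a Lipschitz solution of a Poisson equation on a continuous state space. Yu [14] treats temporal difference learning with traces and constant steps, using weak convergence theorems and the ergodic theory of Feller chains. Allmeier and Gast [1] obtain sharp constant step results, but for finite-state Markov noise and four times differentiable data.

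Our argument borrows several familiar devices. Moments weighted by state indicators come from the theory of Markov jump linear systems [6, Chapter 3]. Hu and Syed [8] and Guo and Hu [7] applied them to temporal difference learning, where the iteration is itself linear and the chain does not depend on the iterate. We apply them to the noise of the nonlinear iteration (1), and so solve its Poisson equation in closed form. The rank-one correction in Lemma 1 is the one behind the fundamental matrix of a finite chain [9]. The decomposition (11) is that of Métivier and Priouret [11]. The last step is a form of Poincaré recurrence, an established way to study constant step algorithms in the long run; see [3, 4].

## 3 Gradient Estimates from Delayed Rewards

The condition on the policies is that of [12].

**Assumption 2.** *For $w\in\mathbb W_i$ and $a_i\in\mathbb A_i$, the map $\theta_i\mapsto\pi^i_{\theta_i}(a_i\mid w)$ is continuously differentiable. Its gradient equals $\pi^i_{\theta_i}(a_i\mid w)L_i(w,a_i,\theta)$ for a bounded function $L_i$.*

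Let $\psi_\theta(x)\in\mathbb R^N$ have $i$th block $L_i(w,a_i,\theta)$ if $w\in\mathbb W_i$, and zero otherwise. By the product rule,

$$
P_\theta(x,x')\,\psi_\theta(x')=\nabla P_\theta(x,x'). \tag{2}
$$

The right side is continuous in $\theta$, even if $\psi_\theta$ is not. For $\beta\in(0,1)$, the eligibility vector $z=(z_1,\dots,z_n)$ is defined by

$$
z(k)=\beta z(k-1)+\psi_{\theta(k)}(x(k)),\qquad z(-1)=0. \tag{3}
$$

For the rest of this section, hold $\theta$ fixed. The estimators of [12] have the form

$$
\chi_i(k)=z_i(k)\,\frac1n\sum_{j=1}^n\sum_{\ell=0}^k d^\alpha_{ji}(\ell,k)\,r_j(x(\ell)), \tag{4}
$$

where $\alpha\in(0,1)$ and the random weights $d^\alpha_{ji}$ describe how rewards travel from $j$ to $i$. When the limit exists, we write

$$
\nabla^{\alpha\beta}\lambda(\theta)=\lim_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathrm E[\chi(k)]. \tag{5}
$$

**Assumption 3.** *There are constants $\gamma\in(0,1)$ and $\bar c<\infty$ such that, for all $i,j,\ell,\alpha$:*

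1. *The weight $d^\alpha_{ji}(\ell,k)$ is determined by $\mathcal F_k$.*
2. *For some random variable $c_\ell$ with $\mathrm E[c_\ell\mid\mathcal F_\ell]\le\bar c$, almost surely*
$$
\left|\frac{d^\alpha_{ji}(\ell,\ell+t)}{(1-\alpha)\alpha^t}-1\right|\le c_\ell\gamma^t\qquad(t=0,1,\dots).
$$
3. *The law of $\big(x(\ell+t),d^\alpha_{ji}(\ell,\ell+t)\big)_{t\ge0}$ given $\mathcal F_\ell$ is a function of $x(\ell)$ alone, the same for every $\ell$.*

We have made explicit two points that the wording of [12] leaves open: the constants are uniform in $\alpha$, and the third condition concerns weights and states jointly. The appendix proves the following result and shows that it can fail without either point. Assumption 3 plays no part in the main theorem.

**Theorem 1.** *Fix $\theta$ and let Assumptions 1–3 hold. Then the limit (5) exists, and*

$$
\limsup_{\beta\uparrow1}\big\|\nabla^{\alpha\beta}\lambda(\theta)-\nabla\lambda(\theta)\big\|=O(1-\alpha)\qquad\text{as }\alpha\uparrow1.
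$$

## 4 The Distributed Protocol and Its ODE Limit

In the protocol of [12], each state $x$ specifies an ordered, possibly empty, list of edges along which components communicate. Communication along $(i,j)$ replaces coordinates $i$ and $j$ of a vector by their average. Let $Q(x)$ be the product of these averaging matrices. It is doubly stochastic. The reward estimates $Y(k)\in\mathbb R^n$ start from $Y(-1)=0$, and

$$
Y(k)=R(x(k))+\alpha Q(x(k))Y(k-1),\qquad \chi_i(k)=(1-\alpha)Y_i(k)z_i(k). \tag{6}
$$

Since $\alpha,\beta<1$, the vectors $z(k)$, $Y(k)$ and $\chi(k)$ have deterministic bounds independent of $k$ and $\epsilon$.

**Assumption 4.** *The edges used in at least one state form a connected graph on $\{1,\dots,n\}$.*

Under Assumptions 1 and 4, the protocol satisfies Assumption 3; this is Lemma 3 in the appendix. Connectivity is used only there.

Let $\theta^\epsilon(k)$ be the iterates of (1), (3) and (6), and put $\bar\theta^\epsilon(t)=\theta^\epsilon(\lfloor t/\epsilon\rfloor)$. We call the iterates *tight* if $\sup_{k,\epsilon}\Pr(\|\theta^\epsilon(k)\|>\rho)\to0$ as $\rho\to\infty$. Bounded iterates, as assumed in [12], are tight.

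**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\alpha,\beta\in(0,1)$. For the protocol (6), the limit (5) exists and is continuous in $\theta$. If the iterates are tight, the following hold.*

*(a) Every sequence $\epsilon\to0$ has a subsequence along which $\bar\theta^\epsilon$ converges weakly to a process whose paths almost surely solve*

$$
\dot\theta(t)=\nabla^{\alpha\beta}\lambda(\theta(t)),\qquad t\ge0. \tag{7}
$$

*(b) Let $\mathcal L$ consist of all limit points, as $t\to\infty$, of solutions of (7). For every $\delta>0$,*

$$
\frac1T\int_0^T\mathbf 1\{\operatorname{dist}(\bar\theta^\epsilon(t),\mathcal L)<\delta\}\,dt\longrightarrow1
$$

*in probability as $\epsilon\to0$ and $T\to\infty$, at any relative rates. If all iterates lie in a closed set $\Theta$, this remains true when $\mathcal L$ is formed only from solutions that stay in $\Theta$.*

Weak convergence is in the Skorokhod space $D[0,\infty)$. Solutions of (7) need not be unique.

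We use two textbook facts about weak convergence [5]. First, a sequence of processes with a common Lipschitz constant and tight initial values has a subsequence that converges weakly in $C[0,\infty)$, with the topology of locally uniform convergence (Arzelà–Ascoli and Prohorov). Second, if $Z_j$ converges weakly to $Z$ and $F$ is closed, then $\limsup_j\Pr(Z_j\in F)\le\Pr(Z\in F)$.

### 4.1 An Exact Identity

**Lemma 1.** *There are a continuous vector function $g$ and a continuous matrix function $H$ with the following property. For every $\epsilon\ge0$, there is an adapted vector process $v(k)$, bounded uniformly in $k$ and $\epsilon$, such that*

$$
\chi(k)=g(\theta(k+1))+H(\theta(k+1))\big(v(k)-\mathrm E[v(k+1)\mid\mathcal F_k]\big). \tag{8}
$$

*Proof.* Consider the finite-dimensional space of arrays $v=(p(x),u(x),y(x),m(x))_{x\in\mathbb X}$, with entries in $\mathbb R\times\mathbb R^N\times\mathbb R^n\times\mathbb R^{n\times N}$. Define

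$$
v(k)=\Big(\mathbf 1\{x(k)=x\}\,\big(1,\ z(k),\ Y(k),\ Y(k)z(k)^\top\big)\Big)_{x\in\mathbb X}.
$$

This process is bounded, and by (6) we have $\chi(k)=Cv(k)$ for a fixed linear map $C$.

On the event $x(k+1)=x'$, write $\psi=\psi_{\theta(k+1)}(x')$. Then $z(k+1)=\beta z(k)+\psi$ and $Y(k+1)=R(x')+\alpha Q(x')Y(k)$, so

$$
Y(k+1)z(k+1)^\top=R(x')z(k+1)^\top+\alpha Q(x')\big(\beta Y(k)z(k)^\top+Y(k)\psi^\top\big).
$$

Multiply these relations by the conditional probability of the event and apply (2). This gives

$$
\mathrm E[v(k+1)\mid\mathcal F_k]=A(\theta(k+1))\,v(k), \tag{9}
$$

where $A(\theta)$ is the linear map $(p,u,y,m)\mapsto(p^+,u^+,y^+,m^+)$ defined by

$$
\begin{aligned}
p^+(x')&=\textstyle\sum_x P_\theta(x,x')\,p(x),\\
u^+(x')&=\textstyle\sum_x\big[\beta P_\theta(x,x')\,u(x)+p(x)\nabla P_\theta(x,x')\big],\\
y^+(x')&=R(x')\,p^+(x')+\alpha Q(x')\textstyle\sum_x P_\theta(x,x')\,y(x),\\
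m^+(x')&=R(x')\,u^+(x')^\top+\alpha Q(x')\textstyle\sum_x\big[\beta P_\theta(x,x')\,m(x)+y(x)\nabla P_\theta(x,x')^\top\big].
\end{aligned} \tag{10}
$$

The map $A(\theta)$ is continuous in $\theta$, and it preserves the mass $\sigma(v)=\sum_xp(x)$. Fix an array $e$ of mass one, and set

$$
B(\theta)v=v-A(\theta)v+\sigma(v)e.
$$

We claim that $B(\theta)$ is invertible. If $B(\theta)v=0$, applying $\sigma$ gives $\sigma(v)=0$, and hence $v=A(\theta)v$. The first line of (10) makes $p$ a multiple of the stationary distribution. Its mass is zero, so $p=0$. Let $\|\cdot\|_1$ be the sum of the absolute values of all entries. The rows of $P_\theta$ and the columns of $Q(x')$ are probability vectors, so the next two lines give $\|u\|_1\le\beta\|u\|_1$ and $\|y\|_1\le\alpha\|y\|_1$. Thus $u=0$ and $y=0$. The last line now gives $\|m\|_1\le\alpha\beta\|m\|_1$, so $m=0$. This proves the claim.

The functions $H(\theta)=CB(\theta)^{-1}$ and $g(\theta)=H(\theta)e$ are therefore continuous. Since $v(k)$ has mass one, for every $\theta$ we have

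$$
\chi(k)=H(\theta)B(\theta)v(k)=g(\theta)+H(\theta)\big(v(k)-A(\theta)v(k)\big).
$$

Take $\theta=\theta(k+1)$ and use (9). ∎

When $\epsilon=0$ and $\theta$ is fixed, the expectations in (8) telescope:

$$
\frac1K\sum_{k=0}^{K-1}\mathrm E[\chi(k)]=g(\theta)+\frac1K H(\theta)\,\mathrm E[v(0)-v(K)].
$$

Hence $\nabla^{\alpha\beta}\lambda=g$, which proves the first assertion of Theorem 2.

### 4.2 Summing the Identity

Let $M$ be a bound on $\|\chi(k)\|$, and let $\phi^\epsilon$ be the piecewise linear path with $\phi^\epsilon(k\epsilon)=\theta^\epsilon(k)$. It is $M$-Lipschitz and stays within $M\epsilon$ of $\bar\theta^\epsilon$. For a continuous path $\phi$, define

$$
\Delta_t(\phi)=\min\Big\{1,\ \Big\|\phi(t)-\phi(0)-\int_0^tg(\phi(s))\,ds\Big\|\Big\}.
$$

**Lemma 2.** *If the iterates are tight, then for each $t\ge0$,*

$$
\lim_{\epsilon\to0}\ \sup_{s\ge0}\ \mathrm E\big[\Delta_t(\phi^\epsilon(s+\cdot))\big]=0.
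$$

*Proof.* Write $H_k=H(\theta(k))$, and rearrange (8) as

$$
\begin{aligned}
\chi(k)-g(\theta(k+1))={}&H_{k+1}\big(v(k+1)-\mathrm E[v(k+1)\mid\mathcal F_k]\big)\\
&+\big(H_kv(k)-H_{k+1}v(k+1)\big)+(H_{k+1}-H_k)v(k).
\end{aligned} \tag{11}
$$

Multiply by $\epsilon\le1$ and sum over $k_0\le k<k_1$, where $k_0=\lfloor s/\epsilon\rfloor$ and $k_1=\lfloor(s+t)/\epsilon\rfloor$. There are at most $t/\epsilon+1$ terms.

Condition on $\mathcal F_{k_0}$, and suppose that $\|\theta(k_0)\|\le\rho$. The iterates from $k_0$ to $k_1+1$ then lie in the ball of radius $\rho+M(t+2)$. On this ball $g$ and $H$ are bounded, and over distances up to $M\epsilon$ they vary by at most some $\omega(\epsilon)\to0$. The constants below depend on $\rho$ and $t$, but not on $s$.

Since $H_{k+1}$ is $\mathcal F_k$-measurable, the first terms on the right of (11) are bounded martingale differences. They are orthogonal, so their contribution has conditional $L^2$ norm $O(\sqrt\epsilon)$. The second terms telescope and contribute $O(\epsilon)$. The third terms contribute $O(\omega(\epsilon))$. The left side yields

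$$
\phi^\epsilon(s+t)-\phi^\epsilon(s)-\int_s^{s+t}g(\phi^\epsilon(s'))\,ds'+O(\epsilon+\omega(\epsilon)).
$$

Consequently,

$$
\mathrm E\big[\Delta_t(\phi^\epsilon(s+\cdot))\big]\le O\big(\sqrt\epsilon+\omega(\epsilon)\big)+\Pr(\|\theta^\epsilon(k_0)\|>\rho).
$$

Take the supremum over $s$, let $\epsilon\to0$, and then let $\rho\to\infty$. ∎

### 4.3 Proof of Theorem 2

Take a sequence $\epsilon\to0$. For each term, choose a random time $\tau\ge0$ independent of the network. The paths $\phi^\epsilon(\tau+\cdot)$ are $M$-Lipschitz and have tight initial values, so a subsequence converges weakly to some process $\phi$. Each $\Delta_t$ is bounded and continuous, so Lemma 2 gives $\mathrm E[\Delta_t(\phi)]=0$. Applying this to all rational $t$, we see that $\phi$ almost surely solves (7). The processes $\bar\theta^\epsilon(\tau+\cdot)$ have the same limit. If the iterates lie in the closed set $\Theta$, then so does $\phi$.

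The choice $\tau=0$ proves (a).

For (b), take any sequence $(\epsilon,T)\to(0,\infty)$, let $\tau$ be uniform on $[0,T]$, and pass to a subsequence as above. For fixed $t$, the laws of $\tau$ and $\tau+t$ differ by at most $t/T$ in total variation. Hence $\phi(t)$ has the same law as $\phi(0)$.

Let $\mathcal K$ be a compact set disjoint from $\mathcal L$. Almost surely $\phi$ has no limit point in $\mathcal K$, so it eventually stays outside $\mathcal K$. Therefore

$$
\Pr(\phi(0)\in\mathcal K)=\lim_{t\to\infty}\Pr(\phi(t)\in\mathcal K)=0.
$$

The closed set $F=\{\theta:\operatorname{dist}(\theta,\mathcal L)\ge\delta\}$ is a countable union of such sets. Along the subsequence, it follows that

$$
\limsup\ \mathrm E\Big[\frac1T\int_0^T\mathbf 1\{\bar\theta^\epsilon(t)\in F\}\,dt\Big]=\limsup\ \Pr(\bar\theta^\epsilon(\tau)\in F)\le\Pr(\phi(0)\in F)=0.
$$

Every sequence has such a subsequence, so the expected fraction of time spent in $F$ tends to zero. Markov's inequality gives (b). ∎

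## 5 Remarks and Further Issues

The proof of Theorem 2 never studies the long-run law of the process $(x(k),z(k),Y(k))$. We do not construct an invariant measure for it, estimate its mixing rate, truncate its memory, or compare it with a copy run at frozen parameters. The invertibility of $B(\theta)$ replaces all of these steps. Existence and continuity of the drift, and continuity of the solution of the Poisson equation, follow together from continuity of matrix inversion. From Assumption 1, the argument uses only uniqueness of the stationary distribution. From the communication scheme, it uses only that each $Q(x)$ is doubly stochastic.

Two issues lie outside this paper. As in [12], stability of the iterates is a hypothesis, and we do not treat the projected variant mentioned there after the theorem. Also, our constants involve $\|B(\theta)^{-1}\|$. It would be useful to know how this quantity grows with the size of the network.

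## Appendix: The Drift and the Gradient

### A.1 Proof of Theorem 1

Fix one coordinate of $\theta_i$. Let $z,\psi,\chi$ denote the corresponding scalars, and let $\partial$ denote differentiation in that coordinate. Write $P=P_\theta$, and let $\mu$ be its stationary row vector. Define row vectors

$$
p_k(x)=\Pr(x(k)=x),\qquad u_k(x)=\mathrm E[z(k)\mathbf 1\{x(k)=x\}].
$$

By (2) and (3), $u_{k+1}=\beta u_kP+p_k\,\partial P$. Since $p_k\to\mu$, we have $u_k\to u^\beta=\mu\,\partial P\,(I-\beta P)^{-1}$.

We first recover the centralized result of [2], in the form $u^\beta\to\partial\mu$ as $\beta\uparrow1$. Fix a probability row vector $\nu$. The matrix $I-P+\mathbf 1\nu$ is invertible, because a left null vector has sum zero and is then invariant under $P$. The identity $\mu(I-P+\mathbf 1\nu)=\nu$ thus shows that $\mu$ is differentiable. Also, $(\partial P)\mathbf 1=0$ implies $u^\beta\mathbf 1=0$. Hence

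$$
(\partial\mu)(I-P+\mathbf 1\nu)=\mu\,\partial P=u^\beta(I-\beta P+\mathbf 1\nu),
$$

and continuity of inversion gives $u^\beta\to\partial\mu$.

To account for the delays, define $\xi_{\ell,t}$ and $\zeta_{\ell,t}$ by

$$
\frac1n\sum_jd^\alpha_{ji}(\ell,\ell+t)\,r_j(x(\ell))=(1-\alpha)\alpha^t\big(r(x(\ell))+\xi_{\ell,t}\big),\qquad z(\ell+t)=\beta^tz(\ell)+\zeta_{\ell,t}.
$$

Let $G$ bound $|\psi|$ and all $|r_j|$. Assumption 3 gives $\mathrm E[|\xi_{\ell,t}|\mid\mathcal F_\ell]\le G\bar c\gamma^t$. Since $\zeta_{\ell,t}=\sum_{s=1}^t\beta^{t-s}\psi(x(\ell+s))$, we have $|\zeta_{\ell,t}|\le Gt$, and (2) gives $\mathrm E[\zeta_{\ell,t}\mid\mathcal F_\ell]=0$. By the third part of Assumption 3, there are functions $f_t,h_t$, independent of $\ell$, such that

$$
\mathrm E[\xi_{\ell,t}\mid\mathcal F_\ell]=f_t(x(\ell)),\qquad \mathrm E[\zeta_{\ell,t}\xi_{\ell,t}\mid\mathcal F_\ell]=h_t(x(\ell)).
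$$

They satisfy $|f_t|\le G\bar c\gamma^t$ and $|h_t|\le G^2\bar c\,t\gamma^t$. Regard functions on $\mathbb X$ as column vectors, and put $\ell=k-t$ in (4). Then

$$
\mathrm E[\chi(k)]=(1-\alpha)\sum_{t=0}^k\alpha^t\big(\beta^tu_{k-t}(r+f_t)+p_{k-t}h_t\big).
$$

By dominated convergence, this tends to

$$
\frac{1-\alpha}{1-\alpha\beta}\,u^\beta r+(1-\alpha)\sum_{t\ge0}\alpha^t\big(\beta^tu^\beta f_t+\mu h_t\big),
$$

so the limit (5) exists. As $\beta\uparrow1$, the first term tends to $(\partial\mu)r=\partial\lambda$. The absolute value of the second has limit superior at most

$$
(1-\alpha)\,G\bar c\sum_{t\ge0}\gamma^t\big(\|\partial\mu\|_1+Gt\big)=O(1-\alpha).\qquad∎
$$

A small example explains our wording of Assumption 3. Take one component, one state $w$, and reward $1$. Draw actions $a=\pm1$ at every step, with probabilities proportional to $e^{\theta a}$, and set $\theta=0$. For deterministic signs $s_\ell$, let

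$$
d^\alpha(\ell,\ell+t)=(1-\alpha)\alpha^t+b\,\mathbf 1\{t=1,\ a(\ell+1)=s_\ell\}.
$$

The conditional law of the weights alone is the same for every $\ell$, and $\mathrm E[\chi(k)]=bs_{k-1}/2$ for $k\ge1$. With $b=\alpha(1-\alpha)$ the constants are uniform in $\alpha$, yet (5) fails to exist if the signs have no Cesàro limit. With $b=1/2$ and $s_\ell\equiv1$, only uniformity in $\alpha$ fails, yet (5) equals $1/4$ while $\nabla\lambda=0$.

### A.2 Relation to the Protocol

**Lemma 3.** *Fix $\theta$ and let Assumptions 1 and 4 hold. The estimator (6) has the form (4), with weights satisfying Assumption 3.*

*Proof.* Put $\hat Q(\ell,k)=Q(x(k))\cdots Q(x(\ell+1))$, with $\hat Q(\ell,\ell)=I$. Unrolling (6) gives (4) with

$$
d^\alpha_{ji}(\ell,k)=n(1-\alpha)\alpha^{k-\ell}\,[\hat Q(\ell,k)]_{ij}.
$$

The first condition is immediate, and the third follows from the Markov property.

Each edge average is an orthogonal projection that fixes $\mathbf 1$. Let $q(\ell,k)\le1$ be the Euclidean operator norm of $\hat Q(\ell,k)$ on the invariant subspace $\mathbf 1^\perp$. Then $|n[\hat Q(\ell,k)]_{ij}-1|\le n\,q(\ell,k)$.

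An orthogonal projection either fixes a vector or strictly shortens it. So if a product of edge averages preserves the length of a vector, that vector has equal coordinates across every edge used. When these edges form a connected graph, the vector is constant. Such a product therefore has norm less than one on $\mathbf 1^\perp$.

By irreducibility, there is an integer $J$ such that, from any state, the next $J$ steps visit all of $\mathbb X$ with positive probability. Since $\mathbb X$ is finite, $\mathrm E[q(\ell,\ell+J)\mid\mathcal F_\ell]\le\kappa$ for some $\kappa\in(0,1)$. Submultiplicativity and successive conditioning give $\mathrm E[q(\ell,\ell+t)\mid\mathcal F_\ell]\le\kappa^{\lfloor t/J\rfloor}$. The second condition now holds with any $\gamma\in(\kappa^{1/J},1)$ and

$$
c_\ell=n\sum_{t\ge0}\gamma^{-t}q(\ell,\ell+t),\qquad \bar c=n\sum_{t\ge0}\gamma^{-t}\kappa^{\lfloor t/J\rfloor}<\infty.
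$$

None of these depends on $\alpha$. ∎

## References

[1] S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. *Advances in Neural Information Processing Systems*, 2024. arXiv:2405.14285.

[2] J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

[3] M. Benaïm and M. W. Hirsch. Stochastic approximation algorithms with constant step size whose average is cooperative. *Annals of Applied Probability*, 9(1):216–241, 1999.

[4] P. Bianchi, W. Hachem, and A. Salim. Constant step stochastic approximations involving differential inclusions: stability, long-run convergence and applications. *Stochastics*, 91, 2019. arXiv:1612.03831.

[5] P. Billingsley. *Convergence of Probability Measures*. Wiley, second edition, 1999.

[6] O. L. V. Costa, M. D. Fragoso, and R. P. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

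[7] X. Guo and B. Hu. Exact formulas for finite-time estimation errors of decentralized temporal difference learning with linear function approximation. arXiv:2204.09801, 2022.

[8] B. Hu and U. A. Syed. Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory. *Advances in Neural Information Processing Systems*, 2019. arXiv:1906.06781.

[9] J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[10] H. J. Kushner and G. Yin. *Stochastic Approximation Algorithms and Applications*. Springer, 1997.

[11] M. Métivier and P. Priouret. Applications of a Kushner and Clark lemma to general classes of stochastic algorithms. *IEEE Transactions on Information Theory*, 30(2), 1984.

[12] C. C. Moallemi and B. Van Roy. Distributed optimization in adaptive networks. *Advances in Neural Information Processing Systems*, 16, 2003.

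[13] V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Annals of Applied Probability*, 27(6), 2017. arXiv:1709.00291.

[14] H. Yu. Weak convergence properties of constrained emphatic temporal-difference learning with constant and slowly diminishing stepsize. *Journal of Machine Learning Research*, 17, 2016. arXiv:1511.07471.
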